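\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\poa}{\mathrm{PoA}}
\newcommand{\cce}{\mathrm{CCE}}
\newcommand{\gc}{\mathrm{gc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\av}[1]{\langle #1\rangle_i}

\title{Sharp Invariant Price of Anarchy Bounds\\ for Multi-Resource Welfare Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Price of Anarchy (PoA) for Nash welfare does not depend on the units in which each player measures utility. Shilov, Nax and Bolognani bounded it for coarse correlated equilibria of weighted games in which every player selects one resource. We extend their theorem to players who select bundles of resources and add the resulting utilities, keeping Nash exponents proportional to the weights. For bundles of size at most $d$ the bound is $1/\psi^{\gc}(d)$, where $\psi^{\gc}$ is the geometric closure of the retention envelope. Their theorem is the case $d=1$, and the bound is exact for utility families closed under rescaling. For nonincreasing utilities that decay no faster than $x^{-p}$, it equals $(d+1)^p$. For these utilities, with $p$ fixed, unrestricted bundles and at most $n$ players, the worst-case PoA is asymptotic to $(n/e)^p$. If the players have a common action set, it is asymptotic to $(\ln n/(e\ln\ln n))^p$ for $p\le1$ and to $n^{p-1}$ for $p>1$. The upper bounds hold for coarse correlated equilibria, and the matching lower bounds use pure equilibria. We also show that multiplicative smoothness with parameters $\Lambda>1$ and $\lambda<1$ implies no bound for coarse correlated equilibria.
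\end{abstract}

\section{Introduction}

This paper determines how much Nash welfare is lost to selfish behavior when a player may use several resources at once. The answer depends on the size of the bundles, on whether players can copy each other's actions, and on whether crowding can reduce the total value of a resource. We first recall the efficiency measure, then the known bounds, and then the difficulty that bundles create.

The Price of Anarchy (PoA) \cite{KP} compares the worst equilibrium with an optimal outcome. For the sum of utilities, smoothness arguments give bounds that also cover coarse correlated equilibria (CCE), and hence no-regret learning \cite{Rough}. When resources with concave nondecreasing welfare are shared equally, for example, the utilitarian PoA is at most $2$ whatever the bundles are \cite{Vetta,MW}. A sum of utilities, however, changes its ranking of outcomes when one player's payoff is rescaled. Shilov, Nax and Bolognani \cite{SNB} therefore use the weighted Nash welfare, whose PoA is invariant under such rescalings, and introduce a multiplicative version of smoothness. Their envelope theorem \cite[Thm.~IV.4]{SNB} bounds the PoA of weighted single-choice games by $1/\psi^{\gc}(1)$, also for CCE. This gives $2^p$ for power law utilities of degree $p$. They leave general distributed welfare games as a direction for further work.

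The closest earlier work is by Bil\`o, Monaco, Moscardelli and Vinci \cite{BMMV}, who found the exact Nash welfare PoA of pure equilibria in load balancing. For polynomial latencies it is $2^p$, even with a common action set. Taking reciprocals turns their games into single-choice welfare games, so the constant $2^p$ cannot be lowered. They also show that the PoA of general linear congestion games grows with the number of players. That result concerns sums of costs, and reciprocals do not turn these into sums of utilities. To our knowledge, no sharp bound was known for welfare games with bundles.

Bundles allow a player to crowd many resources that matter little to her and much to others. Multiplicative smoothness measures this effect exactly when bundles have bounded size. For unrestricted bundles, the form of it that covers CCE can certify nothing better than $n^p$, even in classes where the true value is sublogarithmic. We use instead an argument that compares the players' expected payoffs in the given equilibrium.

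\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Action sets & Bundles of size $\le d$ & Any bundles, $\le n$ players\\
\midrule
arbitrary & $(d+1)^p$ & $(1+o(1))\,(n/e)^p$\\[2pt]
common, $0<p\le1$ & $(d+1)^p$ & $(1+o(1))\,\big(\frac{\ln n}{e\ln\ln n}\big)^p$\\[2pt]
common, $p>1$ & $(d+1)^p$ & $(1+o(1))\,n^{p-1}$\\
\bottomrule
\end{tabular}
\caption{Worst-case Nash welfare PoA, for both pure equilibria and CCE, of weighted games with additive payoffs. Utilities $f$ are nonincreasing with $x^pf(x)$ nondecreasing, and $p$ is fixed. The case $d=1$ is due to \cite{BMMV,SNB}.}
\label{tab}
\end{table}

\emph{Contributions.} (i)~We extend the envelope theorem to bundles of size at most $d$ and prove the extension exact for families closed under rescaling. We also show that the restriction to $\lambda=1$ in the CCE theorem of \cite{SNB} cannot be removed (Section~\ref{sec:env}). (ii)~For unrestricted bundles we determine the three growth rates in Table~\ref{tab}, including their leading constants. These upper bounds hold against the best lottery over profiles, which is a stronger benchmark than the best profile (Section~\ref{sec:free}). (iii)~For $p\le1$ the bound $(d+1)^p$ also holds against lotteries, which strengthens the bound of \cite{SNB} already at $d=1$. For $p\le1$, equal weights and a common action set, the bound $2^p$ holds for arbitrary bundles (Theorem~\ref{thm:const}).

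\section{Framework}

\subsection{Game model and equilibrium}

A \emph{weighted welfare game} has a finite set $N$ of players with weights $w_i>0$ and a finite set of resources. Resource $r$ has a nonincreasing utility $f_r:\mathbb R_{>0}\to\mathbb R_{>0}$. The action set $S_i$ of player $i$ consists of nonempty sets of resources, called bundles. For $s\in S=\prod_iS_i$, the loads and payoffs are
\[
k_r(s)=\sum_{i:\,r\in s_i}w_i,\qquad \pi_i(s)=\sum_{r\in s_i}f_r(k_r(s)).
\]
Payoffs are surpluses over the baseline of holding nothing. The game is \emph{symmetric} if all $S_i$ equal one set $\mathcal A$; the weights may still differ. The model of \cite{SNB} is the case where $\mathcal A$ consists of all singletons.

A distribution $\sigma\in\Delta(S)$ is a CCE if
\[
\E_{s\sim\sigma}[\pi_i(s)]\ge\E_{s\sim\sigma}[\pi_i(a,s_{-i})]\qquad\text{for all } i\in N,\ a\in S_i.
\]
A pure Nash equilibrium (PNE) is a CCE supported on one profile.

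\subsection{Utility families}

\begin{definition}[Retention envelope and geometric closure \cite{SNB}]
For a family $\F$ of positive nonincreasing functions and $z\ge0$, let
\[
\psi(z)=\inf_{f\in\F,\ x>0}\frac{f((1+z)x)}{f(x)},\qquad
\psi^{\gc}(z)=\inf\prod_m\psi(z_m)^{\alpha_m}.
\]
The second infimum ranges over finite convex combinations $\sum_m\alpha_mz_m=z$ with $z_m\ge0$.
\end{definition}

We assume that $\psi$ is positive. Both $\psi$ and $\psi^{\gc}$ are nonincreasing \cite[Lemma~IV.3]{SNB}. We call $\F$ \emph{closed under rescaling} if $x\mapsto\kappa f(\mu x)$ lies in $\F$ for all $f\in\F$ and $\kappa,\mu>0$.

\begin{definition}[Utilities of degree $p$]
For real $p>0$, let $\D(p)$ be the family of positive nonincreasing $f$ for which $x^pf(x)$ is nondecreasing.
\end{definition}

For integer $p$, this family contains the power laws $\sum_{h=0}^p\alpha_hx^{-h}$ of \cite{SNB}. Our lower bounds for $\D(p)$ use only multiples of $x^{-p}$, so they apply to those power laws too. A utility lies in $\D(1)$ when the total value $xf(x)$ does not fall with the load. This includes proportional sharing of any positive, concave, nondecreasing resource welfare.

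\subsection{Price of Anarchy}

Write $w(J)=\sum_{i\in J}w_i$. The Nash welfare of a positive vector $v$ is $W(v)=\prod_iv_i^{w_i/w(N)}$. Let $\bar\pi(\sigma)$ be the vector of expected payoffs under $\sigma$, and abbreviate $W(s)=W(\pi(s))$. We use three ratios:
\[
\poa=\frac{\max_{s\in S}W(s)}{\min_{s\in\mathrm{PNE}}W(s)},\qquad
\poa_{\cce}=\frac{\max_{s\in S}W(s)}{\min_{\sigma\in\cce}W(\bar\pi(\sigma))},\qquad
\poa^*_{\cce}=\frac{\max_{\tau\in\Delta(S)}W(\bar\pi(\tau))}{\min_{\sigma\in\cce}W(\bar\pi(\sigma))}.
\]
The first two are those of \cite{SNB}. The third lets the planner randomize as well. All three are unchanged by player-specific rescalings of payoffs, and $\poa\le\poa_{\cce}\le\poa^*_{\cce}$. For a class of games we take suprema, restricted for $\poa$ to games with a PNE.

In upper bounds we assume $w(N)=1$. This amounts to rescaling the arguments of the utilities, which preserves both $\psi$ and $\D(p)$.

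\section{Envelope Bounds for Bundles of Bounded Size}\label{sec:env}

\subsection{Envelope bound}

Following \cite{SNB}, a game with positive payoffs is \emph{$(\Lambda,\lambda)$-multiplicatively smooth} if
\begin{equation}\label{eq:smooth}
\prod_i\pi_i(s_i',s_{-i})^{w_i/w(N)}\ge\Lambda^{-1}W(s')^\lambda W(s)^{1-\lambda}\qquad\text{for all }s,s'\in S.
\end{equation}
For $0<\lambda\le1$ this implies $\poa\le\Lambda^{1/\lambda}$, and for $\lambda=1$ it implies $\poa_{\cce}\le\Lambda$ \cite[Thms.~III.3 and III.4]{SNB}.

\begin{theorem}[Envelope bound for bundles]\label{thm:env}
Let $d\ge1$ be an integer and put $\Lambda_d=1/\psi^{\gc}(d)\in[1,\infty]$. Every weighted welfare game with utilities in $\F$ and bundles of size at most $d$ is $(\Lambda_d,1)$-multiplicatively smooth, so $\poa_{\cce}\le\Lambda_d$. If $\F$ is closed under rescaling, then $\poa=\poa_{\cce}=\Lambda_d$ for this class of games.
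\end{theorem}

\begin{proof}
\emph{Upper bound.} Fix $s,s'$ with loads $k_r,o_r$, and let $z_i=\max_{r\in s_i'}k_r/o_r$. When $i$ deviates to $s_i'$, the load of each $r\in s_i'$ is at most $k_r+w_i\le(1+z_i)o_r$. Hence $\pi_i(s_i',s_{-i})\ge\psi(z_i)\pi_i(s')$. Moreover,
\[
\bar z:=\sum_iw_iz_i\le\sum_iw_i\sum_{r\in s_i'}\frac{k_r}{o_r}=\sum_{r:\,o_r>0}k_r\le\sum_jw_j|s_j|\le d.
\]
Thus $\prod_i\psi(z_i)^{w_i}\ge\psi^{\gc}(\bar z)\ge\psi^{\gc}(d)$, which proves \eqref{eq:smooth}.

\emph{Lower bound.} Fix a convex combination $\sum_m\alpha_mz_m=d$ and $\eps\in(0,1)$. By rescaling, there are $\varphi_m\in\F$ with $\varphi_m(1+z_m)\le(1+\eps)\psi(z_m)\varphi_m(1)$. Take large integers $L$ and $R$. For $0\le t\le L$, level $t$ has $n_t=R^{L+1-t}$ players of weight $R^t$, so all levels have the same total weight. Each player $i$ has her own resource $r_i$.

In each level $t\ge1$, give type $m$ to $\lfloor(1-\eps)\alpha_mn_t\rfloor$ players. The resource of a type $m$ player is assigned to $\lceil z_mR\rceil$ players of level $t-1$. For large $R$, this number is at most $n_{t-1}$, and the level requires at most $(1-\eps)n_t(dR+1)\le dn_{t-1}$ assignments in total. Making the assignments in cyclic order therefore gives each player at most $d$ resources, none of them twice. Let $s_i$ be the set assigned to $i$. If it is empty, let $s_i$ instead contain one new resource with utility $\varphi_1$. Set $S_i=\{s_i,\{r_i\}\}$.

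Give $r_i$ the utility $\kappa_i\varphi_m(x/w_i)$, where $m$ is the type of $i$, or $m=1$ if she has none. The payoff $\pi_i(s)$ depends only on the constants $\kappa_j$ of the next level. Working downwards from level $L$, choose $\kappa_i$ so that $i$ is indifferent between her two actions at $s$. Then $s$ is a PNE.

For a type $m$ player, $k_{r_i}(s)\ge z_mw_i$. Moving everyone to her own resource thus multiplies this player's payoff by at least $1/((1+\eps)\psi(z_m))$, and it hurts nobody. The weight share of type $m$ tends to $(1-\eps)\alpha_m$ as $L,R\to\infty$. Letting $\eps\to0$ shows that the class has $\poa\ge\prod_m\psi(z_m)^{-\alpha_m}$. Now take the supremum over convex combinations.
\end{proof}

\subsection{Power law utilities}

\begin{corollary}\label{cor:power}
For every $p>0$, the class of games with utilities in $\D(p)$ and bundles of size at most $d$ has $\poa=\poa_{\cce}=(d+1)^p$. So does its subclass of symmetric games.
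\end{corollary}

\begin{proof}
Here $\psi(z)=(1+z)^{-p}$ is log-convex, so $\psi^{\gc}=\psi$. It remains to construct symmetric examples.

Fix $\eps>0$ with $q:=(1+\eps)(d/(d+1))^p<1$. Choose a positive integer $T$ with $q/(1+\eps)+dq^T<q$; in particular $dq^T<\eps$. Let $L\ge dT$ and $H=L+(d-1)T$. The resources are the nodes of a complete $R$-ary tree with leaves at level $0$ and root at level $H$. Each node $v$ of level $t<L$ carries a player of weight $R^t$. Let $a_v$ consist of the ancestors of $v$ at levels $t+1+jT$ for $0\le j<d$. The common action set contains all $a_v$ and all singletons.

Let $s$ be the profile in which each player $v$ chooses $a_v$. A node of level $t\ge1$ then has load $c_tR^t$, where $1\le c_t\le d$, and $c_t=d$ for $(d-1)T<t\le L$. Give this node the utility $q^t(c_tR^t/x)^p$. Give each leaf the utility $q(1+\eps)^{-1}x^{-p}$. At $s$, a player of level $t$ earns
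\[
P_t=\sum_{j=0}^{d-1}q^{t+1+jT}\in[q^{t+1},(1+\eps)q^{t+1}].
\]

Suppose that she deviates to $a$. A node of level $h$ then pays her at most $(d/R)^p$ if $h<t$, at most $q^{t+1}/(1+\eps)$ if $h=t$, and at most $q^h$ if $h>t$. The levels of the nodes in $a$ are at least $T$ apart. There are three cases.
\begin{itemize}
\item If $a$ meets level $t$, she earns at most $q^t(q/(1+\eps)+dq^T)+d(d/R)^p$.
\item If $a$ misses level $t$ and meets a lower level, it has at most $d-1$ higher nodes. She earns at most $P_t-q^H+d(d/R)^p$.
\item If $a$ lies entirely above level $t$, she earns at most $P_t$.
\end{itemize}
For large $R$, all three quantities are at most $P_t$, so $s$ is a PNE.

Now move each player to her own node. This multiplies payoffs by at least $(d+1)^p/(1+\eps)^2$ on the levels $(d-1)T<t<L$, and by at least $(1+\eps)^{-2}$ on the other levels. All $L$ levels of players have equal weight. Let $L\to\infty$ and then $\eps\to0$.
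\end{proof}

\begin{remark}
The upper bound in Theorem~\ref{thm:env} follows the envelope argument of \cite{SNB}, applied to the most crowded resource of each bundle. The use of levels with geometrically scaled weights, here and in Theorem~\ref{thm:log}, is adapted from the single-choice constructions of \cite{BMMV}.
\end{remark}

\subsection{Limits of multiplicative smoothness}

The next proposition explains why unrestricted bundles need a different argument.

\begin{proposition}\label{prop:limits}
\textup{(a)} For every $n$ and $p>0$, there is a symmetric game with $n$ players of equal weight and utilities $x^{-p}$ that has $\poa\ge n^{p-1}$ and is $(\Lambda,1)$-multiplicatively smooth only if $\Lambda\ge n^p$.

\textup{(b)} For every $\Lambda>1$ and $0<\lambda<1$, $\poa_{\cce}$ is unbounded over $(\Lambda,\lambda)$-multiplicatively smooth normal-form games with two players and three actions each.
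\end{proposition}

\begin{proof}
(a) Take $n$ unit-weight players and $n$ resources. The actions are the singletons and the set of all resources. The profile $s$ in which everyone takes all resources is a PNE with payoffs $n^{1-p}$. A profile $s'$ of distinct singletons has payoffs $1$, whereas $\pi_i(s_i',s_{-i})=n^{-p}$.

(b) Take equal weights and actions $\{0,1,2\}$. Put $g(0)=\eps<1$ and $g(1)=g(2)=1$. Let $b(s)=\Lambda$ if $s_1=s_2\ne0$, and $b(s)=1$ otherwise. Define
\[
\pi_i(s)=b(s)\,g(s_i)^\lambda g(s_{-i})^{1-\lambda}.
\]
Then $W(s)=b(s)\sqrt{g(s_1)g(s_2)}$. The left side of \eqref{eq:smooth} is at least $(W(s')/\Lambda)^\lambda(W(s)/\Lambda)^{1-\lambda}$, so the game is $(\Lambda,\lambda)$-multiplicatively smooth.

For small $\eps$, let $\eta=2\eps^{1-\lambda}/(\Lambda-1)<1$. Play $(1,1)$ and $(2,2)$ with probability $\eta/2$ each, and play $(0,0)$ otherwise. Each player expects $\eta\Lambda+(1-\eta)\eps$. A fixed deviation yields at most $\eta(\Lambda+1)/2+\eps^{1-\lambda}=\eta\Lambda$. This distribution is therefore a CCE. Its welfare tends to $0$ with $\eps$, while $W(1,1)=\Lambda$.
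\end{proof}

\section{Sharp Bounds for Unrestricted Bundles}\label{sec:free}

Let $\mathcal G_n(p)$ be the class of weighted welfare games with at most $n$ players and utilities in $\D(p)$. Let $\mathcal G^{\mathrm{sym}}_n(p)$ be its subclass of symmetric games. Asymptotic statements refer to fixed $p$ and $n\to\infty$.

\subsection{Deviation averages}

Fix a game in $\mathcal G_n(p)$, a CCE $\sigma$ and a lottery $\tau$. Loads never exceed $1$, so we replace each $f_r(x)$ by $f_r(\min\{x,1\})$. This function is still in $\D(p)$, and the game is unchanged. Draw $s\sim\sigma$ and $s'\sim\tau$ independently, and put
\[
K_r=k_r(s),\qquad O_r=k_r(s'),\qquad U_i=\E[\pi_i(s)],\qquad \rho_i=\E[\pi_i(s')]/U_i .
\]
Our task is to bound $\prod_i\rho_i^{w_i}$. Measuring each player in units of her equilibrium payoff is familiar from Nash welfare bounds for markets \cite{BGM,GTV}.

Let $K_r^J$ be the part of $K_r$ due to players in $J$. For random variables $Z=(Z_r)$, define the \emph{deviation average}
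\[
\av{Z}=\frac1{U_i}\,\E\sum_{r\in s_i'}f_r(K_r+O_r)Z_r .
\]
When $O_r>0$, let $X_r=\min\{K_r+O_r,1\}/O_r$. Finally, let $Q_i=\av{1+K/O}$, so that $\av X\le Q_i$.

\begin{lemma}\label{lem:dev}
We have $\av1\le1$ and $\rho_i\le\av{X^p}\le w_i^{-p}$. For every $q\ge p$, $\rho_i^{1/p}\le\av{X^q}^{1/q}$. In particular, $\rho_i^{1/p}\le Q_i$ if $p\le1$.
\end{lemma}

\begin{proof}
The CCE condition and monotonicity give
\begin{equation}\label{eq:cce}
U_i\ge\sum_{r\in a}\E[f_r(K_r+w_i)]\qquad\text{for all }a\in S_i.
\end{equation}
For $r\in s_i'$ we have $w_i\le O_r\le1$. Conditioning on $s'$ and using \eqref{eq:cce} gives $\av1\le1$. Also $X_r\le1/w_i$, and the definition of $\D(p)$ gives $f_r(O_r)\le X_r^pf_r(K_r+O_r)$. This proves the bounds on $\rho_i$. The claim for $q\ge p$ follows from H\"older's inequality and $\av1\le1$.
\end{proof}

For $C\subseteq N$, let $\theta_r(C)=\E\sum_{i\in C:\,r\in s_i'}w_i/O_r$ be the expected share of $C$ in resource $r$. It is additive in $C$, and $\theta_r(N)\le1$. If each $Z_r\ge0$ depends only on $s$, independence gives
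\begin{equation}\label{eq:share}
\sum_{i\in C}w_i\,\E\sum_{r\in s_i'}\frac{Z_r}{O_r}=\sum_r\theta_r(C)\,\E[Z_r]\le\sum_r\E[Z_r].
\end{equation}

\subsection{Arbitrary action sets}

A player who crowds a resource also earns from it. She can therefore do only limited harm to players whose payoffs exceed hers. This observation gives the constant $1/e$.

\begin{theorem}[Arbitrary action sets]\label{thm:general}
For every $p>0$, both $\poa$ and $\poa^*_{\cce}$ of $\mathcal G_n(p)$ equal $(1+o(1))(n/e)^p$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Number the players so that $U_1\ge U_2\ge\cdots$. Let $M_i=\sum_{j<i}w_j$, let $K^{>i}_r$ be the load due to players $j>i$, and put $\xi_i=\av{K^{>i}/O}$. For fixed $j$, apply \eqref{eq:share} with $Z_r=f_r(K_r)$ for $r\in s_j$ and $Z_r=0$ otherwise. Since $U_i\ge U_j$ for $i<j$, we obtain
\[
\sum_{i<j}w_i\av{\mathbf 1_{\{r\in s_j\}}/O}\le\frac1{U_j}\E\sum_{r\in s_j}f_r(K_r)=1.
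\]
Multiplying by $w_j$ and summing gives $\sum_iw_i\xi_i\le1$.

For $r\in s_i'$ we have $w_iX_r\le1$ and $w_iX_r\le M_i+w_i(2+K_r^{>i}/O_r)$. Let $q=\max\{p,1\}$. The map $x\mapsto x^q$ is increasing and $q$-Lipschitz on $[0,1]$. Lemma~\ref{lem:dev} and Bernoulli's inequality now give, for every $\eps>0$,
\[
(w_i\rho_i^{1/p})^q\le M_i^q+qw_i(2+\xi_i)\le(M_i^q+\eps)\Big(1+\frac{w_i(2+\xi_i)}\eps\Big)^q.
\]
Consequently,
\begin{align*}
\frac1p\sum_iw_i\ln\rho_i
&\le\frac1q\sum_iw_i\ln(M_i^q+\eps)+\sum_iw_i\ln\Big(\frac1{w_i}+\frac{2+\xi_i}\eps\Big)\\
&\le\frac1q\int_0^1\ln(x^q+\eps)\,dx+\ln(n+3/\eps).
\end{align*}
The first sum is a left Riemann sum of an increasing function, and the second is bounded by Jensen's inequality. With $\eps=n^{-1/2}$, the last line is $-1+\ln n+o(1)$.

\emph{Lower bound.} Take $n$ unit-weight players and resources $1,\dots,n$, with $f_r(x)=\delta^rx^{-p}$ for some $\delta\in(0,1)$. Player $i$ chooses between $\{i\}$ and $\{i,\dots,n\}$. The larger bundle is dominant. In the resulting PNE, resource $r$ has load $r$, and player $i$ earns at most $\delta^ii^{-p}/(1-\delta)$. If everyone takes her singleton, player $i$ earns $\delta^i$. Hence $\poa\ge(1-\delta)(n!)^{p/n}\ge(1-\delta)(n/e)^p$. Let $\delta\to0$.
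\end{proof}

\subsection{Imitation and constant bounds}

We will use Chebyshev's association inequality: $\E[\phi(Z)\chi(Z)]\le\E[\phi(Z)]\,\E[\chi(Z)]$ for a real random variable $Z$, nondecreasing $\phi$ and nonincreasing $\chi$. In a symmetric game, define
\[
u(b)=\max_{a\in\mathcal A}\sum_{r\in a}\E[f_r(K_r+b)]\qquad(b>0).
\]
This is the best payoff available to a newcomer of weight $b$. It is nonincreasing in $b$.

\begin{lemma}[Imitation]\label{lem:imit}
In a symmetric game, $U_i\av1\le u(w_i)\le U_i$. For all $J\subseteq N$ and $b>0$,
\[
\sum_r\E[K_r^J]\,\E[f_r(K_r+b)]\le w(J)\,u(b),\qquad\sum_r\E[K_rf_r(K_r+b)]\le u(b).
\]
\end{lemma}

\begin{proof}
The bounds on $u(w_i)$ follow by conditioning on $s'$ and from \eqref{eq:cce}. The first sum equals
\[
\sum_{j\in J}w_j\sum_{a\in\mathcal A}\Pr(s_j=a)\sum_{r\in a}\E[f_r(K_r+b)],
\]
which is at most $w(J)u(b)$. The bound on the second sum follows by taking $J=N$ and applying Chebyshev's inequality.
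\end{proof}

\begin{theorem}[Constant bounds against lotteries]\label{thm:const}
Consider a game with utilities in $\D(p)$, where $0<p\le1$.
\begin{enumerate}
\item[\textup{(a)}] If all bundles have size at most $d$, then $\poa^*_{\cce}\le(d+1)^p$.
\item[\textup{(b)}] If the game is symmetric and has $\ell$ distinct weights, then $\poa^*_{\cce}\le(\ell+1)^p$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:dev} and the AM--GM inequality, $\prod_i\rho_i^{w_i}\le(1+\sum_iw_i\av{K/O})^p$.

For (a), condition on $s'$ and use $O_r\ge w_i$, Chebyshev's inequality and \eqref{eq:cce}. This gives $\av{K/O}\le\E\big[\max_{r\in s_i'}\E[K_r]/O_r\big]$. Bounding the maximum by a sum and applying \eqref{eq:share}, we get $\sum_iw_i\av{K/O}\le\sum_r\E[K_r]\le d$.

For (b), let $C$ be the set of players of weight $b$. By \eqref{eq:share} and Lemma~\ref{lem:imit},
\[
\sum_{i\in C}w_i\av{K/O}\le\frac1{u(b)}\sum_r\E[K_rf_r(K_r+b)]\le1.
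\]
Sum this over the $\ell$ weights.
\end{proof}

\begin{remark}
Both parts fail for $p>1$. For (b), see Proposition~\ref{prop:limits}(a). For (a), take an even number $n$ of unit-weight players, each choosing one of two resources with utility $x^{-p}$. The balanced PNE pays $(2/n)^p$. Leaving a uniformly random player alone on one resource gives everyone at least $1/n$ in expectation.
\end{remark}

\subsection{Common action sets and degree at most one}

For arbitrary weights, we group the players into about $\ln n/\ln\ln n$ weight classes. To obtain the leading constant, we must show that a class is harmed mainly by lighter players. In a CCE the loads of light and heavy players can be correlated in any way. The following lemma separates them.

\begin{lemma}[Decoupling]\label{lem:dec}
Let $f\in\D(1)$, let $A,D\ge0$ be random variables with finite support, and put $K=A+D$. For all $b,\eps>0$,
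\[
\E[Kf(K+b)]\le(1+\eps)\,\E[A]\,\E[f(K+b)]+(2+1/\eps)\,\E[Df(K+b)].
\]
\end{lemma}

\begin{proof}
The claim is immediate if $\E[A]=0$. Otherwise put $c=\eps\E[A]$. The function $xf(x+b)=\frac{x}{x+b}\cdot(x+b)f(x+b)$ is nondecreasing in $x\ge0$. Together with Chebyshev's inequality, this gives
\[
\E[Af(K+b)]\le\E[Af(A+b)]\le\E[(A+c)f(A+c+b)]\le(1+\eps)\E[A]\,\E[f(A+c+b)].
\]
Since $f\in\D(1)$,
\[
f(A+c+b)\le\Big(1+\frac D{A+c+b}\Big)f(K+c+b)\le(1+D/c)f(K+b).
\]
Substitute this bound and add $\E[Df(K+b)]$ to both sides.
\end{proof}

\begin{theorem}[Common action sets, $p\le1$]\label{thm:log}
For $0<p\le1$, both $\poa$ and $\poa^*_{\cce}$ of $\mathcal G^{\mathrm{sym}}_n(p)$ equal
\[
(1+o(1))\Big(\frac{\ln n}{e\ln\ln n}\Big)^p.
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Fix $\eps>0$ and let $n$ be large. Set
\[
B=\frac{\ln n}{(\ln\ln n)^2},\qquad L=\lceil\log_B(n\ln^2n)\rceil,\qquad b_t=B^{t-L},\qquad\Gamma=1+1/\eps .
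\]
Then $L=(1+o(1))\ln n/\ln\ln n$ and $B=o(L)$. Partition the players into $C_0=\{i:w_i\le b_0\}$ and $C_t=\{i:b_{t-1}<w_i\le b_t\}$ for $1\le t\le L$. Write $m_t=w(C_t)$ and $M_t=\sum_{h<t}m_h$. Call a player $i\notin C_0$ \emph{rich} if $U_i>\Gamma u(w_i)$, and let $\beta$ be the total weight of the rich players.

\emph{Step 1: change of units.} Put $Y_i=Q_iU_i/u(w_i)$ for $i\notin C_0$, and $Y_i=1$ for $i\in C_0$. Outside $C_0$ we have $\rho_i^{1/p}\le Q_i\le Y_i$, and rich players satisfy $Q_i\le Y_i/\Gamma$. In $C_0$ we use $\rho_i^{1/p}\le1/w_i$. Since $x\ln(1/x)$ increases on $(0,1/e)$ and $b_0\le1/(n\ln^2n)$,
\[
\sum_{i\in C_0}w_i\ln(1/w_i)\le\frac{\ln(n\ln^2n)}{\ln^2n}=o(1).
\]
It follows that
\begin{equation}\label{eq:step1}
\frac1p\sum_iw_i\ln\rho_i\le\sum_iw_i\ln Y_i-\beta\ln\Gamma+o(1).
\end{equation}

\emph{Step 2: one class.} Let $t\ge1$, $i\in C_t$ and $r\in s_i'$. Since $f_r\in\D(p)\subseteq\D(1)$ and $b_t\le BO_r$,
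\begin{align*}
\Big(1+\frac{K_r}{O_r}\Big)f_r(K_r+O_r)
&\le\frac{K_r+O_r+b_t}{O_r}f_r(K_r+O_r+b_t)\\
&\le(1+B)f_r(K_r+O_r)+\frac{K_r}{O_r}f_r(K_r+b_t).
\end{align*}
Using $U_i\av1\le u(w_i)$, $u(w_i)\ge u(b_t)$ and \eqref{eq:share}, we get
\[
\sum_{i\in C_t}w_iY_i\le(1+B)m_t+\frac1{u(b_t)}\sum_r\theta_r(C_t)\,\E[K_rf_r(K_r+b_t)].
\]
Let $J_t$ consist of $C_0,\dots,C_t$ and all rich players, so that $w(J_t)\le M_t+m_t+\beta$. Apply Lemma~\ref{lem:dec} to each resource with $A=K_r^{J_t}$. Bound the first resulting term by $\theta_r(C_t)\le1$ and Lemma~\ref{lem:imit}. This yields
\begin{equation}\label{eq:class}
\sum_{i\in C_t}w_iY_i\le(1+\eps)(M_t+\beta)+(B+2+\eps)m_t+(2+1/\eps)H_t,
\end{equation}
where
\[
H_t=\frac1{u(b_t)}\sum_{j\notin J_t}w_j\,\E\sum_{r\in s_j}\theta_r(C_t)f_r(K_r).
\]
A player $j\notin J_t$ has $w_j>b_t$ and is not rich, so $u(b_t)\ge u(w_j)\ge U_j/\Gamma$. Since $\sum_t\theta_r(C_t)\le1$,
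\begin{equation}\label{eq:heavy}
\sum_{t=1}^LH_t\le\Gamma\sum_j\frac{w_j}{U_j}\,\E\sum_{r\in s_j}f_r(K_r)=\Gamma .
\end{equation}

\emph{Step 3: all classes.} For $i\in C_t$, $0\le t\le L$, put $c_i=M_t+\beta+\eps$. By \eqref{eq:class} and \eqref{eq:heavy},
\[
\sum_i\frac{w_iY_i}{c_i}\le(1+\eps)L+\frac{B+2+\eps+(2+1/\eps)\Gamma}{\eps}=(1+\eps+o(1))L.
\]
Let $I_\eps=\int_0^1\ln(x+\eps)\,dx$. Comparing a left Riemann sum with its integral gives
\[
\sum_iw_i\ln c_i\le\int_0^1\ln(x+\beta+\eps)\,dx\le I_\eps+\beta\int_0^1\frac{dx}{x+\eps}=I_\eps+\beta\ln\Gamma .
\]
Write $\ln Y_i=\ln(Y_i/c_i)+\ln c_i$ in \eqref{eq:step1} and apply Jensen's inequality to the first part. The terms $\beta\ln\Gamma$ cancel, leaving
\[
\frac1p\sum_iw_i\ln\rho_i\le\ln L+\ln(1+\eps)+I_\eps+o(1).
\]
The error term depends only on $n$ and $\eps$. Since $I_\eps\to-1$ as $\eps\to0$, the upper bound follows.

\emph{Lower bound.} Fix $\delta\in(0,1/2)$. For a positive integer $L$, let $R=\lceil L(4/\delta^2)^{1/p}\rceil$. Take a complete $R$-ary tree with leaves at level $1$ and root at level $L$. A node $v$ of level $t$ carries
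\begin{itemize}
\item a player of weight $R^t$,
\item a \emph{main} resource with utility $\delta^t(tR^t/x)^p$, and
\item a \emph{bonus} resource with utility $\delta^{t+1}(R^t/x)^p$.
\end{itemize}
Let $a_v$ contain the bonus resource of $v$ and the main resources of $v$ and all its ancestors. The common action set consists of all $a_v$ and all singletons of main resources. When every player $v$ chooses $a_v$, a main resource of level $t$ has load $tR^t$. A player of level $t$ then earns
\[
P_t=\delta^{t+1}+\sum_{h=t}^L\delta^h\le(1+3\delta)\delta^t.
\]

We check that this profile is a PNE. Every action is contained in some $a_{v'}$, so it suffices to consider a deviation to such a bundle. Its main resources at levels $h\ge t$ pay at most $\sum_{h=t}^L\delta^h$. If $v'$ has level at least $t$, its bonus resource pays at most $\delta^{t+1}$. Otherwise all remaining resources lie below level $t$, with at most two on each level. One at level $t-j$ pays at most $\delta^{t-j}(LR^{-j})^p\le\delta^t(\delta/4)^j$. Together they pay at most $2\delta^t\sum_{j\ge1}(\delta/4)^j\le\delta^{t+1}$. In both cases the deviation earns at most $P_t$.

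If each player takes only her own main resource, a player of level $t$ earns $\delta^tt^p$. All levels have equal weight, so
\[
\poa\ge\frac{(L!)^{p/L}}{1+3\delta}\ge\frac{(L/e)^p}{1+3\delta}.
\]
The game has at most $R^L$ players. For fixed $\delta$, the largest $L$ with $R^L\le n$ is $(1+o(1))\ln n/\ln\ln n$. Let $\delta\to0$.
\end{proof}

\subsection{Common action sets and degree above one}

When $p>1$, crowding can destroy value. The equal-weight game of Proposition~\ref{prop:limits}(a) is then asymptotically the worst symmetric game.

\begin{theorem}[Common action sets, $p>1$]\label{thm:poly}
For $p>1$, both $\poa$ and $\poa^*_{\cce}$ of $\mathcal G^{\mathrm{sym}}_n(p)$ equal $(1+o(1))n^{p-1}$.
\end{theorem}

\begin{proof}
The lower bound is Proposition~\ref{prop:limits}(a). For the upper bound, put $Y_i=w_i^{p-1}\rho_i$. Since $w_iX_r\le1$ for $r\in s_i'$, Lemma~\ref{lem:dev} gives
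\begin{equation}\label{eq:Y}
Y_i\le\av{(w_iX)^{p-1}X}\le Q_i .
\end{equation}

For $t\in\mathbb Z$, let $C_t=\{i:2^{t-1}<nw_i\le2^t\}$ and $b_t=2^t/n$. If $i\in C_t$ and $r\in s_i'$, then $f_r(K_r+O_r)\le f_r(K_r+b_t/2)\le2^pf_r(K_r+b_t)$. Also $U_i\ge u(b_t)$. By \eqref{eq:share} and Lemma~\ref{lem:imit},
\begin{equation}\label{eq:dyadic}
\sum_{i\in C_t}w_iQ_i\le1+2^p .
\end{equation}

Fix $\eta\in(0,1)$ and consider a player with $w_i\le\eta^2$. If $r\in s_i'$ and $w_iX_r>2\eta$, then $w_iK_r/O_r>\eta$. Hence $K_r>\eta$ and $K_r/O_r>1/\eta$, which imply
\[
X_r\le(1+\eta)K_r/O_r,\qquad f_r(K_r+O_r)\le f_r(K_r)\le(1+\eta)^pf_r(K_r+\eta^2).
\]
Splitting \eqref{eq:Y} according to whether $w_iX_r\le2\eta$ gives
\begin{equation}\label{eq:split}
Y_i\le(2\eta)^{p-1}Q_i+(1+\eta)^{p+1}\zeta_i,\qquad
\zeta_i:=\frac1{U_i}\E\sum_{r\in s_i'}\frac{K_rf_r(K_r+\eta^2)}{O_r}.
\end{equation}
These players have $U_i\ge u(\eta^2)$. Thus \eqref{eq:share} and Lemma~\ref{lem:imit} give $\sum_{i:\,w_i\le\eta^2}w_i\zeta_i\le1$.

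Define $g(z)=(e^{1-1/z}/z)^{p-1}\le1$ and $g_t=\sup\{g(z):2^{t-1}<z\le2^t\}$. Since $p>1$, the sum $\sum_{t\in\mathbb Z}g_t$ is finite. Moreover $\sum_iw_i(1-1/(nw_i))=1-|N|/n\ge0$. Therefore
\[
\frac{\prod_i\rho_i^{w_i}}{n^{p-1}}=\prod_i\Big(\frac{Y_i}{(nw_i)^{p-1}}\Big)^{w_i}\le\prod_i\big(g(nw_i)Y_i\big)^{w_i}\le\sum_iw_i\,g(nw_i)Y_i .
\]
Use \eqref{eq:split} for players with $w_i\le\eta^2$, and \eqref{eq:Y} for the others. By \eqref{eq:dyadic}, the last sum is at most
\[
(1+\eta)^{p+1}+(1+2^p)\Big((2\eta)^{p-1}\sum_{t\in\mathbb Z}g_t+\sum_{t:\,2^t>n\eta^2}g_t\Big).
\]
This does not depend on the game, and it tends to $1$ when $n\to\infty$ and then $\eta\to0$.
\end{proof}

\section{Conclusion}

The envelope bound of \cite{SNB} is the first member of the family $1/\psi^{\gc}(d)$, which is exact for utility families closed under rescaling. For utilities of degree $p$ and unrestricted bundles, we found the asymptotic value of the invariant PoA, both with and without a common action set. The worst CCE, even when compared with the best lottery, has the same asymptotic value as the worst pure equilibrium.

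Equal access to resources has a large effect on these values. At $p=1$, a common action set lowers the worst case from about $n/e$ to about $\ln n/(e\ln\ln n)$. With equal weights as well, the worst case is at most $2$.

Several questions remain. We have not determined the joint dependence on $d$ and $n$. Our results concern additive payoffs and Nash exponents proportional to the weights, and it would be useful to relax both assumptions. In view of Proposition~\ref{prop:limits}(b), it is also natural to ask what multiplicative smoothness with $\lambda<1$ implies for mixed and correlated equilibria.

\end{document}
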